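\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bp}{\bar p}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Sharp Tractability Threshold for Structure Learning\\ in Online Multiple-Output Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The online regression method MORES defines each update as the joint minimizer of a nonconvex function of a coefficient matrix and two learned metrics. We ask when this minimizer can be computed. The answer is governed by one number $\sigma$, the normalized spectral distance from the current model to the least-squares fit, and it changes at an explicit threshold $\sigma_*$ that does not depend on the dimensions or on the conditioning of the data. For $\sigma\le\sigma_*$ the objective has exactly one stationary point, alternating minimization converges to it, and an $\varepsilon$-optimal update can be found in polynomial time. If the bound $\sigma_*$ is replaced by any larger constant, it becomes NP-hard to approximate the minimum within a constant per output, even for noiseless data with a well-conditioned design. A polynomial-time algorithm attains this order of error on all data. The uniqueness result also applies to the likelihood of two multivariate regressions with common coefficients and unequal covariances.
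\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

When several related quantities are predicted from one stream, it is natural to learn their relationships along with the regression coefficients. Li et al.\ \cite{mores} do this with two matrices. One is a metric on changes of the coefficients, and the other is a metric on residuals. Their method, MORES, defines the new coefficients and the two new metrics as the joint minimizer of a single objective. The objective is not convex, and the published algorithm performs one sweep of alternating minimization per round. This leaves open whether the update that defines the method can be computed at all, and whether repeating the sweep would find it.

The closest earlier work concerns the Behrens--Fisher likelihood, which has the same form as this objective when there is only one input or only one output. With one of each, the stationary points are the roots of a cubic, and Drton \cite{drton} analyzed when there are several. In the vector case, Buot et al.\ \cite{buot} counted the complex stationary points, and Belloni and Didier \cite{belloni} gave a globally convergent algorithm. In these cases the nonconvexity is confined to one scalar parameter, so several local minima are no obstacle to computation. To our knowledge, neither a uniqueness threshold nor the complexity has been determined when the coefficients form a matrix.

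We show that in the matrix case the problem becomes hard exactly where uniqueness can first fail. Let there be $d$ inputs and $m$ outputs, and let $\sigma$ be the spectral distance from the current model to the least-squares fit, normalized as in \eqref{sigma} below. In terms of the regularization weights $\beta,\rho,\eta$ of MORES, the threshold is
\begin{equation}\label{threshold}
\sigma_*^2=\frac{27\,\eta\,(\beta+\rho+\eta)^2}{(2\beta+2\rho+\eta)^3}.
\end{equation}

First, if $\sigma\le\sigma_*$, there is only one stationary point, and the update can be computed to any additive accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The constant \eqref{threshold} is the one at the cusp of the scalar discriminant \cite{drton}. What is new is that it remains valid in every dimension, in the spectral norm, with no assumption that any of the data matrices commute.

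Second, for every fixed $\sigma_0>\sigma_*$, it is NP-hard to approximate the minimum within an additive error proportional to $\min(m,d)$ on instances with $\sigma\le\sigma_0$.

Third, an additive error of $(\beta+\rho+\eta)\min(m,d)$ is attainable in polynomial time on every instance, whatever the scale of the data.

All three results start from one observation: an update is exactly a maximum-volume problem over a one-parameter family of ellipsoids.

\section{Global Minimization of the Update}

On round $t$ we are given a model $P_{t-1}\in\R^{m\times d}$, a metric $\Omega_{t-1}\succ0$, and samples $(x_i,y_i)\in\R^d\times\R^m$ for $i\le t$. The hyperparameters are fixed rational numbers with $\alpha,\eta>0$, $\beta,\rho\ge0$, $\beta+\rho>0$ and $0<\mu\le1$. Complexity statements refer to rational input. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $[A,B]=AB-BA$.

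\subsection{Objective Function}

Put $\mathrm{Res}(P)=\sum_i\mu^{t-i}(y_i-Px_i)(y_i-Px_i)^T$ and $\Delta(A,A')=\tr(A'^{-1}A)-\log\det(A'^{-1}A)-m$. The objective of \cite{mores}, to be minimized over $P$ and $\Omega,\Gamma\succ0$, is
\[
J=\tr\big((P-P_{t-1})^T\Omega(P-P_{t-1})\big)+\alpha\tr\big(\Gamma\,\mathrm{Res}(P)\big)
+\beta\Delta(\Omega,\Omega_{t-1})+\rho\Delta(\Omega,I)+\eta\Delta(\Gamma,I).
\]
Let $Q$ be the matrix of least Frobenius norm such that $P_{t-1}+Q$ minimizes $\tr\mathrm{Res}$, and define
\[
B=\beta\Omega_{t-1}^{-1}+\rho I,\qquad H=\eta I+\alpha\,\mathrm{Res}(P_{t-1}+Q),\qquad C=\alpha\sum_i\mu^{t-i}x_ix_i^T .
\]
Set $\nu=\beta+\rho+\eta$, $p=\eta/\nu$ and $\bp=1-p$. By the normal equations, $J(P_{t-1}+D,\nu\Omega,\nu\Gamma)$ equals an explicit constant plus $\nu\Phi(D,\Omega,\Gamma)$, where
\begin{equation}\label{Phi}
\Phi=\tr\Omega(B+DD^T)+\tr\Gamma\big(H+(D-Q)C(D-Q)^T\big)-\bp\log\det\Omega-p\log\det\Gamma-m .
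\end{equation}
We work with $\Phi$ from now on. Since $B,H\succ0$, its sublevel sets are compact. We write $\Phi^*$ for its minimum and put
\begin{equation}\label{sigma}
\sigma=\|B^{-1/2}Q\|_2,\qquad r=\min(m,\operatorname{rank}C).
\end{equation}
In this notation \eqref{threshold} reads $\sigma_*^2=27p/(2-p)^3$.

\begin{theorem}\label{main}
\mbox{}
\begin{itemize}
\item[(a)] If $\sigma\le\sigma_*$, then $J$ has exactly one stationary point, and alternating exact minimization converges to it from every starting point. A point with $J\le\min J+\varepsilon$ can be computed in time polynomial in the input length and $1/\varepsilon$.
\item[(b)] For every $\sigma_0>\sigma_*$ there is $\delta_0>0$ such that approximating $\min J$ within additive error $\delta_0r$ is NP-hard on instances with $\sigma\le\sigma_0$. This holds even if $P_{t-1}=0$, $\Omega_{t-1}=I$, $t=d=4m$, the samples obey an exact linear law, and $C$ is diagonal with condition number at most $2$.
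\item[(c)] On every instance, a point with $J\le\min J+\nu\log(r^r/r!)+\varepsilon$ can be computed in time polynomial in the input length and $1/\varepsilon$. Here $\log(r^r/r!)\le r$.
\end{itemize}
\end{theorem}

The proof uses the matrix functions
\begin{equation}\label{K}
F(\lambda)=B+\lambda H+Q\,\lambda C(I+\lambda C)^{-1}Q^T,\qquad K(\lambda)=\lambda^{-p}F(\lambda),\qquad\lambda>0 .
\end{equation}
By simultaneous diagonalization, every pair $\Omega,\Gamma\succ0$ can be written as
\begin{equation}\label{pair}
\Omega=\sum_{i=1}^m\lambda_i^{-p}v_iv_i^T,\qquad\Gamma=\sum_{i=1}^m\lambda_i^{\bp}v_iv_i^T,
\end{equation}
with $\lambda_i>0$ and $V=[v_1,\dots,v_m]$ invertible.

\begin{lemma}\label{volume}
For the pair \eqref{pair},
\begin{equation}\label{partial}
\min_D\Phi=\sum_i\big(v_i^TK(\lambda_i)v_i-1\big)-\log\det(VV^T).
\end{equation}
Consequently
\begin{equation}\label{vol}
\Phi^*=\min_V\Big\{\sum_i\log\min_{\lambda>0}v_i^TK(\lambda)v_i-\log\det(VV^T)\Big\}.
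\end{equation}
If $K(\lambda)\succeq Z\succ0$ for all $\lambda>0$, then $\Phi^*\ge\log\det Z$.
\end{lemma}

\begin{proof}
Put $w_i=\lambda_i^{-p/2}v_i$ and $z_i=D^Tw_i$. The vectors $z_i$ vary independently, and the part of $\Phi$ that depends on $D$ is
\[
\sum_i\Big(|z_i|^2+\lambda_i(z_i-Q^Tw_i)^TC(z_i-Q^Tw_i)\Big).
\]
The $i$-th term has minimum $w_i^TQ\lambda_iC(I+\lambda_iC)^{-1}Q^Tw_i$. Also $\bp\log\det\Omega+p\log\det\Gamma=\log\det(VV^T)$. This gives \eqref{partial}, and optimizing $\lambda_i$ and the length of $v_i$ gives \eqref{vol}. If $K\succeq Z$, then \eqref{partial} is at least
\begin{equation}\label{weak}
\tr(ZVV^T)-m-\log\det(VV^T)\ge\log\det Z,
\end{equation}
and equality in \eqref{weak} holds only for $VV^T=Z^{-1}$.
\end{proof}

Thus $e^{-\Phi^*/2}$ is the largest volume of a parallelepiped whose edge vectors lie in the union of the ellipsoids $\{v:v^TK(\lambda)v\le1\}$.

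\begin{remark}\label{sym}
We use three reductions.

(i) The rows of $Q$ lie in the range of $C$. So do the rows of $D$ whenever the stationarity equation $\Omega D=\Gamma(Q-D)C$ holds. Restricting to this range, we may assume $C\succ0$. The case $C=0$ is trivial.

(ii) A change of output coordinates replaces $(D,Q,B,H,\Omega^{-1},\Gamma^{-1})$ by $(GD,GQ,GBG^T,GHG^T,G\Omega^{-1}G^T,G\Gamma^{-1}G^T)$. It adds a constant to $\Phi$, preserves $\sigma$, and replaces $K$ by $GKG^T$.

(iii) Minimizing over $\Omega$ and $\Gamma$ leaves $\bp\log\det(B+DD^T)+p\log\det(H+(D-Q)C(D-Q)^T)$ plus a constant. Suppose $B=I$. By the identity $\det(I+MN)=\det(I+NM)$, this is, up to a constant, the same function of $D^T$ with $(H,C,Q)$ replaced by $(C^{-1},H^{-1},Q^T)$. So in (c) we may assume $r=m$.
\end{remark}

\subsection{Optimization Procedure}

We relax the basis $V$ to a weighted list of vectors and then round the list. The relaxation is a $D$-optimal design problem, which we solve by the usual rank-one ascent \cite{khachiyan}. Its use for maximum volume, with the factor $m!/m^m$, is due to Nikolov \cite{nikolov}. Our greedy rounding is the Dvoretzky--Rogers selection \cite{dr}. The spectral rounding is specific to the present problem.

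Choose $L\ge1$ such that $\lambda^{-p}B+\lambda^{\bp}H\succeq K(1)$, and hence $K(\lambda)\succeq K(1)$, whenever $|\log\lambda|\ge L$. We can take $L$ polynomial in the input length. For a tolerance $0<\epsilon\le1/4$, let $\mathcal G=\{e^{j\epsilon}:j\in\mathbb Z,\ |j\epsilon|\le L\}$. Since $F(\lambda)$ increases and $F(\lambda)/\lambda$ decreases, every $\lambda>0$ has a $\lambda'\in\mathcal G$ with $K(\lambda')\preceq e^\epsilon K(\lambda)$.

The procedure keeps a list of triples $(\pi_j,\lambda_j,v_j)$ with $\pi_j>0$, $\sum_j\pi_j=m$, $\lambda_j\in\mathcal G$ and $v_j^TK(\lambda_j)v_j\le1$. Write $X=\sum_j\pi_jv_jv_j^T$.

\begin{center}
\begin{tabular}{p{0.93\linewidth}}
\hline
\textbf{Alg. 1} \ Global update\\
\hline
\textbf{Input:} $B,H,C,Q$ and the tolerance $\epsilon$.\\
\textbf{Initialize} the list with a $K(1)$-orthonormal basis and $\pi_j=\lambda_j=1$.\\
1. While some $\lambda\in\mathcal G$ and $v$ satisfy $v^TK(\lambda)v\le1$ and $v^TX^{-1}v>1+\epsilon$, append $(\epsilon,\lambda,v)$ and divide all weights by $1+\epsilon/m$.\\
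2. \emph{Greedy rounding.} Select $m$ listed pairs $(\lambda_j,v_j)$, each time taking the vector farthest from the span of those already selected, in the norm defined by $X^{-1}$.\\
3. \emph{Spectral rounding.} Put $X'=\sum_j\pi_j(\log\lambda_j)v_jv_j^T$. Find an $X$-orthonormal basis with $X'u_i=\ell_iXu_i$, and take the pairs $(e^{\ell_i},K(e^{\ell_i})^{-1}u_i)$.\\
4. For each rounding, form $\Omega,\Gamma$ by \eqref{pair} and minimize over $D$.\\
\textbf{Output:} The better of the two points.\\
\hline
\end{tabular}
\end{center}

\subsection{Theoretical Analysis}\label{analysis}

Assume $\sigma\le\sigma_*$ and $C\succ0$. We show that every stationary point supplies a matrix $Z$ for which the bound of Lemma \ref{volume} is attained. Define
\[
s=\frac{2-p}{3}\in\Big(\frac13,\frac23\Big),\qquad k=1+\frac2s,\qquad b=\frac{2+4s-s^2}{5}\in\Big(\frac{29}{45},\frac{38}{45}\Big).
\]
Then $p=2-3s$ and $\sigma_*^2=p/s^3$.

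Fix a stationary point, choose output coordinates in which $\Omega=I$, and put $R=\Gamma^{-1}$. The stationarity equations become
\begin{equation}\label{stat}
Q=D+RDC^{-1},\qquad B=\bp I-DD^T,\qquad H=pR-RDC^{-1}D^TR .
\end{equation}
The value at this point is $\Phi=\log\det R^p$. The hypothesis $QQ^T\preceq\sigma_*^2B$ becomes
\begin{equation}\label{hyp}
p\,DD^T+s^3QQ^T\preceq p\bp I .
\end{equation}
Substituting \eqref{stat} into \eqref{K} gives
\begin{equation}\label{Fid}
F(\lambda)=\bp I+p\lambda R-\frac{p\bp}{2}(\lambda R-I)A(\lambda)(\lambda R-I),\qquad
A(\lambda)=\frac{2}{p\bp}D(I+\lambda C)^{-1}D^T .
\end{equation}
To obtain $K(\lambda)\succeq R^p$, it therefore suffices to prove $A(\lambda)\preceq g(\lambda R)$, where
\[
g(x)=\frac{2}{p\bp}\,\frac{\bp+px-x^p}{(x-1)^2},\qquad g(1)=1 .
\]
The difficulty is that $A(\lambda)$ need not commute with $R$. We compare $A$ at the two scales $\lambda$ and $k\lambda$, using only congruences by functions of $R$. For a scalar function $f$, define
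\[
(\T f)(x)=\frac{4+s^2k\,(x-1)^2f(kx)}{(2+s(x-1))^2},\qquad x>0 .
\]

\begin{lemma}\label{step}
If $A(k\lambda)\preceq f(k\lambda R)$, then $A(\lambda)\preceq(\T f)(\lambda R)$.
\end{lemma}

\begin{proof}
For $c>0$ and real $u,w$, we claim that
\begin{equation}\label{twovar}
pu^2+s^3\Big(u+\frac{u+w}{c}\Big)^2+\frac{s^2k\,w^2}{2(1+kc)}-\frac{(2u+sw)^2}{2(1+c)}\ge0 .
\end{equation}
Put $z=c/(1+c)$, so that $1+kc=(2z+s)/(s(1-z))$. After multiplication by $z^2$, the coefficients of $u^2$, $2uw$ and $w^2$ are
\[
(z-s)^2(2z+s),\qquad -s(1-z)(z-s)(z+s),\qquad\frac{s^2(1-z)^2(z+s)^2}{2z+s}.
\]
So the form is a square, which proves the claim.

Rotate the inputs so that $C=\diag(c_j)$, and let $d_j,q_j$ be the columns of $D,Q$. Put $N=\lambda R-I$. For $y\in\R^m$, apply \eqref{twovar} with $c=\lambda c_j$, $u=y^Td_j$ and $w=y^TNd_j$. By \eqref{stat}, $u+(u+w)/c=y^Tq_j$. Summing over $j$ and using \eqref{hyp} gives
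\[
(2I+sN)A(\lambda)(2I+sN)\preceq4I+s^2k\,NA(k\lambda)N .
\]
The lemma follows because $2I+sN\succ0$.
\end{proof}

The next lemma starts the induction at large $\lambda$.

\begin{lemma}\label{start}
There is $\theta_0<1/(sb)$ such that $A(\lambda)\preceq\theta_0(\lambda R)^{-1}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The matrix $RDC^{-1}D^T=(Q-D)D^T$ is similar to a positive semidefinite matrix. Let $\theta_1$ be its largest eigenvalue, so that $DC^{-1}D^T\preceq\theta_1R^{-1}$. Let $y$ be a corresponding real unit eigenvector, and put $u=|D^Ty|$ and $w=|Q^Ty|$. Then $\theta_1\le uw-u^2$. The form $pu^2+s^3w^2-2sb(uw-u^2)$ is positive definite, since its determinant is
\[
s^2(sp+2s^2b-b^2)=s^2(1-s)^2(26s-11s^2-4)/25>0 .
\]
By \eqref{hyp}, $2sb\theta_1<p\bp$. Take $\theta_0=2\theta_1/(p\bp)$ and use $(I+\lambda C)^{-1}\preceq(\lambda C)^{-1}$.
\end{proof}

What remains is a statement about scalar functions.

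\begin{lemma}\label{scalar}
There are a function $f:(0,\infty)\to(0,\infty)$ and a constant $c_p>0$ such that $\T f\le f$, $\lim_{x\to\infty}xf(x)=1/(sb)$, and
\begin{equation}\label{slack}
\frac{p\bp}{2}(x-1)^2\big(g(x)-\T f(x)\big)\ge x^p\chi(x),\qquad\chi(x):=c_p\min\{1,(\log x)^6\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=x-1$ and $x_0=2/k$. We take $f=g$ on $(0,2)$ and $f=h$ on $[2,\infty)$, where
\[
h(x)=\frac1{2+s-2b+sb\delta},\qquad\text{so that}\qquad s^2k\,h(kx)=\frac{s}{1+b\delta}.
\]
Let $\tau$ have the beta distribution with parameters $(3s,3-3s)=(2-p,1+p)$. Comparing Taylor series at $x=1$ and continuing analytically gives $g(x)=\E(1+\delta\tau)^{-1}$. The first three moments of $\tau$ are $s$, $s(3s+1)/4$ and $s(3s+1)(3s+2)/20$. Hence $\E(2\tau-s)^2=s$ and $\E\,\tau(2\tau-s)^2=sb$. Using $\E\tau=s$, we also get
\begin{equation}\label{g1}
(2+s\delta)^2g(x)-4=\delta^2g_1(x),\qquad g_1(x):=\E\frac{(2\tau-s)^2}{1+\delta\tau},
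\end{equation}
and therefore
\begin{equation}\label{gap}
g(x)-\T f(x)=\frac{\delta^2}{(2+s\delta)^2}\big(g_1(x)-s^2k\,f(kx)\big).
\end{equation}

\emph{Step 1: $\T f\le g$ for $x\ge x_0$.} Here $f(kx)=h(kx)$. Expanding $(1+\delta\tau)^{-1}$ about $\tau=b$ gives
\begin{equation}\label{jensen}
g_1(x)-s^2k\,h(kx)=\frac{\delta^2}{(1+b\delta)^2}\,\E\frac{(2\tau-s)^2(\tau-b)^2}{1+\delta\tau}.
\end{equation}
This is at least a positive constant times $\delta^2/(1+x)^3$. So the left side of \eqref{slack} is at least a positive constant times $\delta^6/(1+x)^5$, which proves \eqref{slack} on this range.

\emph{Step 2: $\T f\le g$ for $x<x_0$.} Here $f(kx)=g(kx)$. By \eqref{gap}, both this claim and \eqref{slack} follow if $\Xi(x)=g_1(x)-s^2k\,g(kx)$ is at least a positive constant times $x^p$ on $(0,x_0]$.

By Cauchy--Schwarz, $g(2)\le1-s^2/(s+\E\tau^2)=(5-s)/(5+3s)$. This is less than $h(2)=5/((6-s)(1+s^2))$, because
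\[
5(5+3s)-(5-s)(6-s)(1+s^2)=(1-s)(s^3-10s^2+21s-5)>0 .
\]
So \eqref{jensen} gives $\Xi(x_0)>0$. From \eqref{g1} and the formula for $g$, we have $x\Xi(x)\to0$ as $x\to\infty$, and
\begin{equation}\label{zero}
\Xi(x)=\frac{2s^2}{p\bp}\big(k^{1+p}-(k-2)^2\big)x^p+O(x)\qquad(x\to0).
\end{equation}
The substitution $\tau=1/(1+z)$ gives, with a constant $c_0>0$,
\[
\Xi(x)=\int_0^\infty\frac{\theta(z)}{z+x}\,dz,\qquad
\theta(z)=c_0z^p\Big(\frac{(k-2-z)^2}{(1+z)^4}-\frac{k^{1+p}}{(1+kz)^2}\Big).
\]
The two limits above say that $\int\theta(z)\,dz=\int\theta(z)z^{-1}dz=0$.

We now count sign changes, as in the classical theory of Chebyshev systems. Put $\kappa=k^{(1+p)/2}<k$. The positive zeros of $\theta$ are roots of the quadratics $q_\pm(z)=(k-2-z)(1+kz)\pm\kappa(1+z)^2$. Both have negative leading coefficient. Since $q_+(0)>0$, the quadratic $q_+$ has exactly one positive root. Hence $\theta$ has at most three sign changes, and it is positive for large $z$. Let $W$ be the monic polynomial with a simple root at each sign change, so that $W\theta\ge0$.

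If $\deg W\le1$, then $\int W\theta/z=0$, which is impossible. If $\deg W=2$, partial fractions give
\[
0<\int_0^\infty\frac{W\theta}{z(z+x_0)}\,dz=-\frac{W(-x_0)}{x_0}\Xi(x_0)<0,
\]
which is also impossible. So $\deg W=3$, and for $0<x<x_0$,
\[
0<(x_0-x)\int_0^\infty\frac{W\theta}{z(z+x)(z+x_0)}\,dz=\frac{|W(-x)|}{x}\Xi(x)-\frac{|W(-x_0)|}{x_0}\Xi(x_0).
\]
Thus $\Xi>0$ on $(0,x_0]$. Moreover $q_-$ has two positive roots, so $q_-(0)<0$. This makes the coefficient in \eqref{zero} positive and completes Step 2.

\emph{Step 3: $\T f\le f$.} For $x<2$ this follows from $\T f\le g$. For $x\ge2$ it says $\T h\le h$. After clearing denominators, this is
\[
2s(2b-1)(1-b)\delta^2+4(2b-1)(b-s)\delta+4(2b-1-s)\ge0\qquad(\delta\ge1).
\]
The first two coefficients are positive. The last two sum to $\frac45(1-s)\big((2b-1)(2+s)+2s-1\big)$, which is positive because $2b-1>13/45$ and $2s-1>-1/3$.
\end{proof}

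\begin{proof}[Proof of uniqueness and convergence in Theorem \ref{main}(a)]
By Lemma \ref{start}, $A(\lambda)\preceq f(\lambda R)$ for all large $\lambda$. Given any $\lambda>0$, start from $k^n\lambda$ with $n$ large and apply Lemma \ref{step} $n$ times, using $\T f\le f$. This gives $0\preceq A(\lambda)\preceq(\T f)(\lambda R)$. Now \eqref{Fid} and \eqref{slack} yield
\begin{equation}\label{sandwich}
I+\chi(\lambda R)\ \preceq\ R^{-p/2}K(\lambda)R^{-p/2}\ \preceq\ \bp(\lambda R)^{-p}+p(\lambda R)^{\bp}\qquad(\lambda>0).
\end{equation}
By Lemma \ref{volume} with $Z=R^p$, our stationary point is a global minimizer. The same holds for every stationary point.

Let \eqref{pair} describe any global minimizer. Equality in \eqref{weak} gives $VV^T=R^{-p}$. We must also have $v_i^T(K(\lambda_i)-R^p)v_i=0$, so \eqref{sandwich} gives $Rv_i=v_i/\lambda_i$. The two metrics are therefore $R^pVV^T=I$ and $R^{-\bp}VV^T=R^{-1}$. They determine $D$ by strict convexity, so the stationary point is unique.

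Finally, one sweep of exact minimization is a continuous map. It strictly decreases $\Phi$ except at stationary points, because each block has a unique minimizer. The sublevel sets are compact, so all limit points of the iteration are stationary, and the iteration converges.
\end{proof}

\subsection{Time Complexity Analysis}

Each test in line 1 of Alg.~1 consists of $O(L/\epsilon)$ generalized eigenvalue problems. Each iteration increases $\log\det X$ by at least
\[
\log(1+\epsilon+\epsilon^2)-m\log(1+\epsilon/m)\ge\epsilon^2/4 .
\]
Initially $X=K(1)^{-1}$, and $\tr X\le m\max(\|B^{-1}\|_2,\|H^{-1}\|_2)$ throughout. So the number of iterations is polynomial in the input length and $1/\epsilon$. These bounds also keep the logarithms of all condition numbers polynomial. The arguments below need the tests and eigenvector equations only up to small errors, so polynomially many bits of precision suffice.

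When the loop stops, $K(\lambda)\succeq e^{-2\epsilon}X^{-1}$ for every $\lambda>0$. By Lemma \ref{volume},
\begin{equation}\label{lower}
\Phi^*\ge-\log\det X-2\epsilon m .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(c)]
In the norm defined by $X^{-1}$, the squared distances of the listed vectors from any $i$-dimensional subspace have weighted sum $m-i$. Their total weight is $m$, so one of these squared distances is at least $(m-i)/m$. Greedy rounding thus gives $\det(VV^T)\ge(m!/m^m)\det X$. By \eqref{partial} and \eqref{lower}, its value is at most $\Phi^*+\log(m^m/m!)+2\epsilon m$. Remark \ref{sym}(iii) replaces $m$ by $r$.
\end{proof}

\begin{proof}[Proof of the algorithmic claim in Theorem \ref{main}(a)]
The procedure commutes with changes of output coordinates. We analyze it in coordinates in which the middle term of \eqref{sandwich} is $K(\lambda)$ itself, and hence $\Phi^*=0$. Implied constants depend only on $p$.

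We have $\|\log R\|_2\le L$. Otherwise a unit vector with $Ry=y/\lambda$ and $|\log\lambda|>L$ would give $1=y^TK(\lambda)y\ge y^TK(1)y>1$. Next, $\sum_j\pi_jv_j^TK(\lambda_j)v_j\le m$, together with \eqref{sandwich} and \eqref{lower}, gives
\[
(\tr X-m-\log\det X)+\sum_j\pi_jv_j^T\chi(\lambda_jR)v_j\le2\epsilon m .
\]
Both terms are nonnegative. Put $\zeta=mL\epsilon^{1/6}$, and take $\epsilon$ so small that $m\zeta$ is below a small constant. The first term gives $\|X-I\|_2=O(\sqrt{\epsilon m})=O(\zeta/L)$. Since $|v_j|\le1$ and $\|\log(\lambda_jR)\|_2\le2L$, the second term and H\"older's inequality give
\[
\|X'+(\log R)X\|_2\le\sum_j\pi_j|\log(\lambda_jR)v_j|\le2Lm(2\epsilon/c_p)^{1/6}=O(\zeta).
\]
As $X'u_i=\ell_iXu_i$ and $|\ell_i|\le L$, it follows that $|(\ell_iI+\log R)u_i|=O(\zeta)$.

Let $G_i=K(e^{\ell_i})^{-1}$. Hoeffding's bound $\bp e^{-pz}+pe^{\bp z}\le e^{z^2/8}$ and \eqref{sandwich} give $0\preceq I-G_i\preceq(\ell_iI+\log R)^2$. Hence $|G_iu_i-u_i|^2\le u_i^T(I-G_i)u_i=O(\zeta^2)$. The matrix with columns $G_iu_i$ therefore has all singular values equal to $1+O(\sqrt m\,\zeta)$. Also $(G_iu_i)^TK(e^{\ell_i})G_iu_i\le|u_i|^2=1+O(\zeta)$. By \eqref{partial}, spectral rounding has value $O(m^{3/2}\zeta)$. This is at most $\varepsilon/\nu$ for a suitable $\epsilon$ with $1/\epsilon$ polynomial in $m$, $L$ and $1/\varepsilon$.
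\end{proof}

\subsection{Hardness Above the Threshold}

Just above $\sigma_*$, a single-output problem can have two equally good values of $\lambda$. With $m$ outputs, one must then choose which subspace receives which value. We first show that a choice of this kind is hard, and then realize it by a small perturbation of the data.

We use two published facts. There is $\delta_1>0$ such that it is NP-hard to approximate the maximum cut of an $n$-vertex graph of maximum degree $3$ within additive error $\delta_1n$ \cite{bk}. Also, the Cayley graphs of $SL_2(\mathbb F_\ell)$, for $\ell$ prime, with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ have a uniform spectral gap \cite[Section 4.4]{lubotzky}. Equivalently, in any orthogonal representation, a vector that both generators move by at most $\xi$ is within $O(\xi)$ of an invariant vector. We apply this to the conjugation action on matrices, as in the construction of quantum expanders \cite{harrow}.

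\begin{lemma}\label{rigid}
Given $n$, one can construct in polynomial time an integer $N=O(n)$ and symmetric signed permutation matrices $T_1,\dots,T_4$ on $\R^n\otimes\R^N$ with the following property. They commute with $\mathcal D=\{\diag(a)\otimes I_N:a\in\R^n\}$, and every matrix $U$ is within Frobenius distance $O(\max_l\|[U,T_l]\|_F)$ of $\mathcal D$.
\end{lemma}

\begin{proof}
Let $N_0$ be the least power of two above $\max(n,8)$. Choose a prime $\ell\in(N_0,2N_0)$, put $N=\ell+1$, and index $\R^N$ by the projective line over $\mathbb F_\ell$. Let $T_1,T_2,T_3$ act on this factor by the involutions $i\mapsto-i$, $i\mapsto1-i$ and $i\mapsto-1/i$. Take distinct nonconstant Walsh vectors $z_1,\dots,z_n\in\{\pm1\}^{N_0}$, pad them with ones to length $N$, and put $T_4=\diag(z_u(i))$.

Let $\xi=\max_l\|[U,T_l]\|_F$. The two generators act as $T_2T_1$ and $T_3$, so $U$ is within $O(\xi)$ of an invariant matrix $\bar U$, and $\|[\bar U,T_4]\|_F=O(\xi)$. The action on the projective line is doubly transitive. Hence each block $\bar U_{uv}$ is constant on its diagonal and constant off it.

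For $u\ne v$, the signs $z_u(i)$ and $z_v(i)$ differ for $N_0/2\ge N/4$ indices $i$. For all $u,v$, the signs $z_u(i)$ and $z_v(j)$ differ for at least $3N^2/8-N\ge N^2/4$ pairs $i\ne j$. The commutator with $T_4$ multiplies each such entry by $\pm2$. So $\|[\bar U,T_4]\|_F$ is at least the distance from $\bar U$ to $\mathcal D$.
\end{proof}

Call a symmetric matrix $S$ with $S^2=I$ a reflection.

\begin{lemma}\label{reflection}
There are absolute constants $\kappa_0,\delta_2>0$ such that the following is NP-hard. Given rational symmetric $m\times m$ matrices $X_1,X_2,Y$ of spectral norm at most $\kappa_0$, approximate within $\delta_2m$ the minimum over reflections of
\[
\Psi(S)=\|[S,X_1]\|_F^2+\|[S,X_2]\|_F^2+\tr(SY).
\]
\end{lemma}

\begin{proof}
\emph{Six commutators.} Take a graph of maximum degree $3$ with adjacency matrix $A_0$. Put $M=nN$ and $A_1=A_0\otimes I_N$. For a reflection $S=\left(\begin{smallmatrix}S_1&S_0\\S_0^T&S_2\end{smallmatrix}\right)$ of order $2M$ and a positive integer $\Lambda$, define
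\[
\xi^2=8\|S_0-\tfrac45I\|_F^2+\sum_{l=1}^4\|[S,T_l\oplus T_l]\|_F^2,\qquad
\Psi_0(S)=\Lambda^2\xi^2+\big\|\big[S,\left(\begin{smallmatrix}0&A_1\\A_1&0\end{smallmatrix}\right)\big]\big\|_F^2 .
\]
Since $8\|S_0\|_F^2=\|[S,I\oplus-I]\|_F^2$, the function $\Psi_0$ is a known constant plus $\sum_{l=1}^6\|[S,Z_l]\|_F^2+\tr(SY_0)$. The matrices $Z_l,Y_0$ are rational and symmetric, with norms bounded in terms of $\Lambda$.

A cut $a\in\{\pm1\}^n$ gives the reflection with $S_0=\frac45I$ and $S_1=-S_2=\frac35\diag(a)\otimes I_N$. It has $\xi=0$, and $\Psi_0$ equals $\frac{144}{25}N$ times the number of uncut edges.

Conversely, let $S$ be any reflection. From $S_1^2+S_0S_0^T=I$ and $S_1S_0+S_0S_2=0$, we get $\|S_1^2-\frac9{25}I\|_F=O(\xi)$ and $\|S_1+S_2\|_F=O(\xi)$. By Lemma \ref{rigid}, $S_1$ is within $O(\xi)$ of its projection $\diag(a')\otimes I_N$ onto $\mathcal D$, where $|a'_u|\le1$. Since $\frac35\big||a'_u|-\frac35\big|\le|a_u'^2-\frac9{25}|$, the matrix $S$ is within $O(\xi)$ of the reflection of a cut. The last term of $\Psi_0$ is $O(\sqrt M)$-Lipschitz on contractions, and $\Lambda^2\xi^2-O(\xi\sqrt M)\ge-O(M/\Lambda^2)$. Therefore
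\begin{equation}\label{cut}
\min\Psi_0=\tfrac{144}{25}N\cdot(\text{least number of uncut edges})+O(M/\Lambda^2).
\end{equation}

\emph{Two commutators.} Let $m=12M$, let $\mathbf 1$ be the $6\times6$ all-ones matrix, and let $\Lambda'\ge4\max_l\|Z_l\|_2$ be an integer. Put
\[
X_1=\bigoplus_{l=1}^6(Z_l+l\Lambda'I),\qquad X_2=\Lambda'\,\mathbf 1\otimes I,\qquad Y=Y_0\oplus0 .
\]
Apart from the known constant, $\Psi(I_6\otimes S')=\Psi_0(S')$.

For a general reflection $S=(S_{ll'})$, now put $\xi^2=\sum_{l\ne l'}\|S_{ll'}\|_F^2+\|[S,\mathbf 1\otimes I]\|_F^2$. An off-diagonal block of $[S,X_1]$ has norm at least $\Lambda'\|S_{ll'}\|_F/2$. Hence
\[
\Psi(S)\ge\sum_l\|[S_{ll},Z_l]\|_F^2+\tr(S_{11}Y_0)+\Lambda'^2\xi^2/4 .
\]
All blocks $S_{ll}$ are within $O(\xi)$ of $S_{11}$, and $\|S_{11}^2-I\|_F=O(\xi)$. Rounding the eigenvalues of $S_{11}$ to $\pm1$ gives a reflection within $O(\xi)$ of every $S_{ll}$. By the same Lipschitz estimate as before, $\min\Psi$ and $\min\Psi_0$ differ by the known constant and an error $O_\Lambda(M/\Lambda'^2)$.

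Fix $\Lambda$ large, then $\Lambda'$ large, and take $\delta_2$ small. By \eqref{cut}, an approximation of $\min\Psi$ within $\delta_2m$ determines the maximum cut within $\delta_1n$.
\end{proof}

The next lemma supplies the single-output problem with two optima. We use four input variances in order to have room to perturb it.

\begin{lemma}\label{wells}
Let $\sigma_0>\sigma_*$ and $\omega>0$. There are $a\in(0,\sigma_0^2)$ and distinct $c_1,\dots,c_4>0$, with all ratios $c_i/c_j$ below $2$, such that
\[
K_0(\lambda)=\lambda^{-p}\Big(1+\omega\lambda+\frac a4\sum_{j=1}^4z_j(\lambda)\Big),\qquad z_j(\lambda)=\frac{c_j\lambda}{1+c_j\lambda},
\]
has exactly two global minimizers, both with positive second derivative.
\end{lemma}

\begin{proof}
By rescaling $\lambda$, it suffices to find one suitable $\omega$. Differentiation gives $K_0'=\lambda^{-p}(\bp\omega-\Theta)$, where
\[
\Theta=\frac1\lambda\Big(p-\frac a4\sum_jz_j(\bp-z_j)\Big),\qquad
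\lambda^2\Theta'=\frac a4\sum_jz_j^2(3s-2z_j)-p .
\]
First let all $c_j=1$. On $[0,1]$, the function $z^2(3s-2z)$ increases to its maximum $s^3$ at $z=s$ and then decreases. For $a=p/s^3=\sigma_*^2$, the function $\Theta$ therefore decreases strictly from $+\infty$ to $0$. For slightly larger $a$, the derivative $\Theta'$ has exactly two zeros $\lambda_-<\lambda_+$, both simple, and $\Theta(\lambda_-)>0$. These properties persist for distinct $c_j$ near $1$, because $\lambda^2\Theta'$ changes little in $C^1[0,1]$ as a function of $\lambda/(1+\lambda)$.

For $\Theta(\lambda_-)<\bp\omega<\Theta(\lambda_+)$, the function $K_0$ has exactly two local minima, both nondegenerate. Near the lower end of this range the right minimum is deeper, and near the upper end the left one is deeper. At some intermediate value they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Apply Lemma \ref{wells} with $\omega=p/\bp$. Call the minimizers $\lambda_1,\lambda_2$ and the minimum $K_*$, and write $K_0(\lambda_i+u)=K_*(1+\gamma_i^2u^2+O(|u|^3))$ with $\gamma_i>0$.

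The functions $\lambda^{-p}z_j$ span all functions $\lambda^{\bp}W(\lambda)/\prod_j(1+c_j\lambda)$ with $W$ a polynomial of degree at most $3$. By Hermite interpolation, the span contains functions $\phi_i,\psi_i$ for $i=1,2$ such that
\[
\phi_i(\lambda_{i'})=0,\qquad\phi_i'(\lambda_{i'})=2\gamma_i\,1_{\{i=i'\}},\qquad\psi_i(\lambda_{i'})=1_{\{i=i'\}} .
\]
Given an instance of Lemma \ref{reflection}, put $Y_1=X_1^2+Y/8$ and $Y_2=X_2^2-Y/8$. For small $\epsilon>0$, define
\begin{equation}\label{hardK}
K(\lambda)=K_0(\lambda)I+K_*\sum_{i=1}^2\big(\epsilon\,\phi_i(\lambda)X_i+\epsilon^2\psi_i(\lambda)Y_i\big).
\end{equation}
All implied constants below are independent of the instance and of $m$.

We can write $K=\lambda^{-p}\big((1+\omega\lambda)I+\sum_jz_jM_j\big)$ with $M_j$ symmetric and $\|M_j-\frac a4I\|_2=O(\epsilon)$. So \eqref{hardK} is the function \eqref{K} for the data
\[
B=I,\qquad H=\omega I,\qquad C=\bigoplus_{j=1}^4c_jI_m,\qquad Q=[M_1^{1/2},\dots,M_4^{1/2}].
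\]
These data have $r=m$ and $\sigma^2=a+O(\epsilon)<\sigma_0^2$.

Let $v$ be a unit vector. The functions $\phi_i,\psi_i$ are bounded and smooth, and the two minima of $K_0$ are nondegenerate. Hence $v^TK(\lambda)v$ is minimized within $O(\epsilon)$ of $\lambda_1$ or $\lambda_2$. For $u=O(\epsilon)$,
\[
v^TK(\lambda_i+u)v/K_*=1+\gamma_i^2u^2+2\epsilon\gamma_iu\,v^TX_iv+\epsilon^2v^TY_iv+O(\epsilon^3).
\]
Consequently
\[
\log\min_\lambda v^TK(\lambda)v=\log K_*+\epsilon^2\varphi(v)+O(\epsilon^3),\qquad
\varphi(v)=\min_{i=1,2}\big(v^TY_iv-(v^TX_iv)^2\big).
\]
In \eqref{vol} we may take $V$ with unit columns. Let $\varsigma_j$ be its singular values and $U=[u_1,\dots,u_m]$ its orthogonal polar factor. Then
\[
-\log\det(VV^T)=\sum_j(\varsigma_j^2-1-2\log\varsigma_j)\ge\sum_j(\varsigma_j-1)^2=\sum_j|v_j-u_j|^2 .
\]
Since $\varphi$ is $O(1)$-Lipschitz on the sphere, restricting to orthogonal $V$ costs at most $O(\epsilon^4m)$ in the minimum of $\epsilon^2\sum_j\varphi(v_j)-\log\det(VV^T)$.

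Now assign each vector of an orthonormal basis to $i=1$ or $i=2$. Let $E_1,E_2$ be the orthogonal projections onto the two spans, and put $S=E_1-E_2$. For fixed $E_i$, the sum of $(u_j^TX_iu_j)^2$ over its basis vectors has maximum $\|E_iX_iE_i\|_F^2$. Also $\tr(E_iX_i^2)-\|E_iX_iE_i\|_F^2=\frac18\|[S,X_i]\|_F^2$. It follows that $\min_U\sum_j\varphi(u_j)=\frac18\min\Psi$, and so
\begin{equation}\label{final}
\Phi^*=m\log K_*+\frac{\epsilon^2}{8}\min\Psi+O(\epsilon^3m).
\end{equation}

It remains to present the data as a round of MORES. Scale the outputs by $\sqrt{\beta+\rho}$, so that $B=(\beta+\rho)I$ and $H=\eta I$. Take $P_{t-1}=0$, $\Omega_{t-1}=I$ and $t=d=4m$. Let $x_i$ be the multiple of the $i$-th coordinate vector with $\alpha\mu^{t-i}|x_i|^2=C_{ii}$, and let $y_i=Qx_i$. To make the samples rational, first round $|x_i|$ to relative accuracy $\epsilon^3$ and $Q$ to spectral accuracy $\epsilon^3$. The $M_j$ are uniformly well conditioned, so this changes $K$ by a factor $1+O(\epsilon^3)$ in the semidefinite order, uniformly in $\lambda$. Thus \eqref{final} still holds, up to the known constant from the scaling.

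Finally, fix $\epsilon$ to be a sufficiently small constant. The reduction takes polynomial time, and an approximation of $\min J$ within $\nu\epsilon^2\delta_2m/16$ gives one of $\min\Psi$ within $\delta_2m$.
\end{proof}

\section{Examples}

We report no experiments. The following two calculations show what the theorem says in concrete settings.

\subsection{Parameter Settings}

Under the initialization of \cite{mores} one always has $\Omega_{t-1}\preceq I$, and hence $B\succeq(\beta+\rho)I$. So part (a) applies whenever $\|Q\|_2^2\le(\beta+\rho)\sigma_*^2$. The experiments there use $\beta=1$ and $\eta=100$. With $\rho=1$ this gives $\sigma_*^2\approx24.97$. The update is then unique and efficiently computable whenever the current model is within spectral distance $7$ of the least-squares fit, for all $\alpha$, $\mu$, $m$, $d$ and all noise levels.

Our convergence statement concerns exact block minimization of $J$. For $\Gamma$, the exact minimizer is $(I+\frac\alpha\eta\mathrm{Res}(P))^{-1}$. The arXiv version of \cite{mores} prints the reciprocal ratio $\eta/\alpha$.

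\subsection{Two-Group Regression}

Consider two Gaussian multivariate regressions with a common coefficient matrix and unrelated, unknown error covariances. Let group $i$ have $n_i$ samples, input Gram matrix $G_i\succ0$, least-squares fit $\widehat P_i$, and residual sum-of-squares matrix $S_i\succ0$. Up to a positive factor and an additive constant, the negative log-likelihood is \eqref{Phi} with
\[
p=\frac{n_2}{n_1+n_2},\quad B=S_1,\quad H=S_2,\quad C=G_1^{-1/2}G_2G_1^{-1/2},\quad Q=(\widehat P_2-\widehat P_1)G_1^{1/2}.
\]
Section \ref{analysis} holds for arbitrary $B,H\succ0$. The likelihood equations therefore have exactly one solution with positive definite covariances whenever
\[
\big\|S_1^{-1/2}(\widehat P_2-\widehat P_1)G_1^{1/2}\big\|_2^2\le\frac{27\,n_2(n_1+n_2)^2}{(2n_1+n_2)^3},
\]
or the same inequality holds with the groups exchanged.

\section{Related Work}

\textbf{Learning output structure}: Saha et al.\ \cite{saha} learn task relationships online using matrix divergences. Rothman et al.\ \cite{rothman} and Rai et al.\ \cite{rai} estimate coefficients together with covariance structure in the batch setting. Like MORES, these methods update coefficients and structure alternately. Their objectives differ from $J$, and our theorem does not cover them.

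\textbf{Behrens--Fisher likelihoods}: For $r=1$, formula \eqref{vol} and Remark \ref{sym}(iii) reduce the problem to a search over one parameter. Such reductions appear in \cite{buot,belloni}, and global solvability in that case is due to Belloni and Didier. The scalar uniqueness boundary is studied in \cite{drton}. Theorem \ref{main} extends uniqueness to matrix coefficients, and shows that efficient global solvability does not extend to any larger bound on $\sigma$ unless $\mathrm P=\mathrm{NP}$.

\textbf{Volumes and subspaces}: For a finite list of vectors in $\R^m$, Nikolov \cite{nikolov} approximates the largest squared determinant within $e^{m+o(m)}$, and Di Summa et al.\ \cite{disumma} prove hardness within $c^m$ for some $c>1$. Part (c) transfers the first method to regression through Lemma \ref{volume}. Part (b) needs a different reduction, since near the threshold the relevant ellipsoids are almost spherical and the vectors cannot be confined to a finite list. Quadratic optimization over Grassmannians is known to be NP-hard \cite{lai}. Lemma \ref{reflection} gives a gap linear in the dimension for a form built from just two commutators and a linear term, all with bounded coefficient matrices.

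\section{Conclusions}

We located the boundary of efficient computation for the MORES update in terms of the distance $\sigma$. Up to $\sigma_*$ the objective has a single stationary point and an exact convex relaxation. Under any larger bound on $\sigma$, the best additive error attainable in polynomial time has order $\min(m,d)$, unless $\mathrm P=\mathrm{NP}$. The results concern the optimization within one round, and they make no claim about prediction error. Our hard instances make their first update after $4m$ samples. We do not know whether hardness persists when the model is updated exactly after every sample.

\end{document}
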